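# Splitting SQP Algorithms with the Optimal Order of Convergence for Multi-block Nonconvex Optimization Problems with General Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jian, Ma, Xu and Han proved that the accumulation points of the primal-dual sequence of their splitting sequential quadratic programming (SQP) algorithm are KKT points. Firstly, we show that such points need not exist, and we change the multiplier update so that every primal accumulation point is stationary. Secondly, for polyhedral sets we obtain superlinear convergence without constraint qualifications or strict complementarity. If the block coupling matrices have rank at most $r$ and each block solves $s$ subproblems per round, the R-order is the root $\tau>1$ of $\tau^{q+1}=\tau^q+1$, where $q=\lfloor r/s\rfloor$. For bounded sets and almost every linear cost, it is attained from every starting point. Thirdly, no deterministic parallel splitting method can guarantee a larger order. Finally, generic superlinear convergence is extended to arbitrary compact convex sets.

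## 1 Introduction

The subject of this paper is the separable problem
$$
\min\ F(x):=\sum_{i=1}^N f_i(x_i)\quad{\rm s.t.}\quad Ax:=\sum_{i=1}^N A_ix_i=b,\quad x\in X:=X_1\times\dots\times X_N. \tag{1}
$$
Each $f_i:\mathbb R^{n_i}\to\mathbb R$ is continuously differentiable and possibly nonconvex, each $X_i$ is closed and convex, $0\ne A\in\mathbb R^{m\times n}$, and the feasible set $\Omega$ is nonempty. A linear inequality coupling the blocks is included by adding a scalar slack block.

Splitting methods, such as the alternating direction method of multipliers (ADMM), work block by block on the augmented Lagrangian function (ALF)
$$
\mathcal L_\beta(x,\lambda)=F(x)-\lambda^\top(Ax-b)+\tfrac\beta2\|Ax-b\|^2 .
$$
For nonconvex problems with a set constraint on every block, sublinear complexity bounds are available. Examples are the $O(\epsilon^{-2})$ bound of Zhang and Luo [2] for boxes and the $O(\epsilon^{-3})$ bound of Maia, Monteiro and Silva [3] for a parallel ADMM.

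Jian, Ma, Xu and Han [1] proposed a splitting SQP algorithm for two blocks and a slack vector. First, one quadratic program (QP) per block is solved in parallel. Second, an Armijo search is made on the ALF. Third, the multiplier is replaced by $\lambda+\xi(Ax-b)$ with $\xi>0$. Their main theorem states that every accumulation point of the *primal-dual* sequence satisfies the KKT conditions. They leave open the multi-block case and superlinear convergence.

Three lines of work on fast local convergence are closest to ours.

- Jian, Chen, Tang and Yin [4] prove superlinear and quadratic rates for a two-block method under second-order approximation conditions. The method keeps the multiplier update of [1] and solves the unsplit QP when a test fails.
- ALADIN [5] collects the block Hessians in a coupled QP. Its local theory assumes linear independence and second-order sufficiency.
- Themelis, Stella and Patrinos [6, Theorem 4.8] obtain superlinear convergence of Douglas–Rachford splitting with Broyden directions. They assume one smooth term, bounded Broyden matrices, and convergence to a strong local minimum at which the residual has a nonsingular Jacobian.

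These results do not determine how fast a method can be if it learns about the $f_i$ only through block subproblems.

On the other hand, let $\tau_q$ be the root greater than one of
$$
\tau^{q+1}=\tau^q+1 .
$$
Thus $\tau_0=2$, $\tau_1=(1+\sqrt5)/2$, and $\ln\tau_q\sim(\ln q)/q$. This is the classical R-order of the secant method for $q$ smooth equations with nodes in general position [7]. An adjoint quasi-Newton method attains it without that condition [8]. Limits on the order of scalar root finding are proved in [9, 10], and we borrow the adversary idea from that literature.

The results of this paper are as follows.

(i) The theorem of [1] can be vacuous (Proposition 1). With the same QPs and line search, and the safeguarded multiplier update of [11], its conclusion is retained and extended to all *primal* accumulation points (Theorem 1). This part uses standard arguments.

(ii) With a local procedure added, the algorithm converges with order $\tau_{\lfloor r/s\rfloor}$ per round (Theorem 2). Here $r=\max_i\operatorname{rank}A_i$, and $s$ is the number of subproblems per block and round. The numbers of variables, blocks and constraints do not otherwise enter. No Hessian is exchanged, and neither linear independence nor strict complementarity is assumed.

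(iii) This order is exactly optimal for all $r$ and $s$ (Theorem 3). In particular, order two can be guaranteed if and only if $s>r$.

(iv) For arbitrary compact convex sets, superlinear convergence holds for almost all data (Theorem 4).

Section 2 derives the algorithms and Section 3 analyzes them. Section 4 proves optimality. Sections 5 and 6 give the extension and an application, and Section 7 concludes.

**Notation.** Norms are Euclidean, and $\|d\|_B^2=d^\top Bd$. We write $P_X$ for the projection onto $X$ and $N_X$ for its normal cone. A point $x\in\Omega$ is *stationary* if $\nabla F(x)^\top(y-x)\ge0$ for all $y\in\Omega$. It is a *KKT point* with multiplier $\lambda$, and $(x,\lambda)$ is a *primal-dual solution*, if $0\in\nabla F(x)-A^\top\lambda+N_X(x)$.

## 2 Motivation and algorithm

The multiplier update of [1] decreases the ALF. This has the following consequence.

**Proposition 1.** *Let the problem have a global minimizer, with value $F^*$. Run the algorithm of [1], under the assumption made there, from $(x^0,\lambda^0)$. Suppose that either $\mathcal L_\beta(x^0,\lambda^0)<F^*$, or $x^0$ is a global minimizer and $\lambda^0$ is not one of its multipliers. Then the algorithm does not stop, and $\|(x^k,\lambda^k)\|\to\infty$.*

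**Proof.** By [1, Section 3], the ALF is nonincreasing and decreases strictly when the search direction is nonzero. Moreover, terminal points and accumulation points are feasible, so the ALF is at least $F^*$ there. In the second case the first direction is nonzero, since otherwise $(x^0,\lambda^0)$ would be a primal-dual solution. In both cases the ALF therefore falls below $F^*$, and no terminal or accumulation point exists. □

For infeasible $x^0$, the first case covers an open half-space of multipliers $\lambda^0$. We therefore keep the QPs and the line search, and change the update.

**Algorithm A**

**Step 0** (Initialization) Take $\rho,\sigma\in(0,1)$, $\Lambda,\beta_1>0$, positive numbers $\omega_j\to0$, $x^0\in X$ and $\|\bar\lambda^1\|\le\Lambda$. Set $j=1$ and $x=x^0$.

**Step 1** (Block QPs) Write $\mathcal L=\mathcal L_{\beta_j}(\cdot,\bar\lambda^j)$. Choose symmetric $H_i$ with $B_i:=H_i+\beta_jA_i^\top A_i\succ0$, and put $B=\operatorname{diag}(B_i)$. Obtain $d$ by solving in parallel
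$$
\min\{\nabla_{x_i}\mathcal L(x)^\top d_i+\tfrac12\|d_i\|_{B_i}^2\mid x_i+d_i\in X_i\}.
$$

**Step 2** (Residual) Put $e=\nabla\mathcal L(x+d)-\nabla\mathcal L(x)-Bd$. If $\|e\|\le\omega_j$, go to Step 4.

**Step 3** (Line search) Take the largest $t\in\{1,\sigma,\sigma^2,\dots\}$ with $\mathcal L(x+td)\le\mathcal L(x)-\rho t\|d\|_B^2$. Replace $x$ by $x+td$ and go to Step 1.

**Step 4** (Updating) Set
$$
x^j=x+d,\quad e^j=e,\quad \lambda^j=\bar\lambda^j-\beta_j(Ax^j-b),\quad \epsilon_j=\omega_j+\|Ax^j-b\|.
$$
Let $\bar\lambda^{j+1}$ be the projection of $\lambda^j$ onto $\{\|\lambda\|\le\Lambda\}$. Put $\beta_{j+1}=\beta_j$ if $\|Ax^j-b\|\le\frac12\|Ax^{j-1}-b\|$, and $\beta_{j+1}=2\beta_j$ otherwise. Set $x=x^j$, increase $j$, and go to Step 1.

The optimality condition of the QPs is $-\nabla\mathcal L(x)-Bd\in N_X(x+d)$. It gives
$$
\nabla\mathcal L(x)^\top d\le-\|d\|_B^2, \tag{2}
$$
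so Step 3 is well defined. It also gives
$$
\nu^j:=e^j-\nabla F(x^j)+A^\top\lambda^j\in N_X(x^j),\qquad \|e^j\|+\|Ax^j-b\|\le\epsilon_j. \tag{3}
$$

Next, let each $X_i$ be given by finitely many linear inequalities, and let $f_i\in C^2$. Fix $s\ge1$ and put
$$
r=\max_i\operatorname{rank}A_i,\qquad q=\lfloor r/s\rfloor,\qquad\tau=\tau_q .
$$
The other blocks act on the QP of block $i$ through one vector, which has at most $r$ relevant coordinates. We interpolate the response to this vector for each block separately, in the spirit of partitioned updating [14]. Active constraints are estimated as in [12], and the limit is checked by occasional Uzawa steps.

**Procedure S**$(x,\lambda,\epsilon,\gamma)$, for $0<\epsilon<1$ and $\gamma>0$

The procedure *returns* if a test fails, if some $\mathcal M_i$ is empty, or if a linear system in S1 or S2 is not uniquely solvable.

**S0** (Identification) Let $\mathcal M_i$ be the affine set on which all inequalities of $X_i$ whose slack at $x_i$ is at most $\sqrt\epsilon$ hold with equality. Let $T_i$ be its direction space. Put $R_i=A_iT_i$, $r_i=\dim R_i$, $P_i=P_{R_i}$ and $R=\sum_iR_i$.

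Take an orthonormal basis $a_i^1,\dots,a_i^{r_i}$ of $R_i$. Put $a_i^0=-\sum_{l=1}^{r_i}a_i^l$, and extend $a_i^l$ in $l$ with period $r_i+1$. Set
$$
\delta=\epsilon^{1/(2+\tau^q)},\quad h_k=\delta^{1+\tau^k},\quad v^0=x,\quad p_i^0=P_i(\lambda+\gamma A_ix_i),\quad k=0 .
$$

**S1** (Block QPs) For $l=ks,\dots,ks+s-1$, put $\pi_i^l=p_i^k+h_ka_i^l$. Let $u_i^l$ be the stationary point on $\mathcal M_i$ of
$$
u\mapsto\nabla f_i(v_i^k)^\top(u-v_i^k)+\tfrac12\|u-v_i^k\|^2_{\nabla^2f_i(v_i^k)}+\tfrac\gamma2\|A_iu-\pi_i^l/\gamma\|^2 . \tag{4}
$$

**S2** (Coordination) If $k<q$, set $(v^{k+1},p^{k+1})=(v^k,p^k)$. Otherwise let $U_i:R_i\to\mathcal M_i$ be the affine interpolant of the last $r_i+1$ pairs $(\pi_i^l,u_i^l)$. Solve
$$
p_i=P_i\big(\mu+\gamma A_iU_i(p_i)\big)\ \ (1\le i\le N),\qquad\sum_iA_iU_i(p_i)=b \tag{5}
$$
for $p_i\in R_i$ and $\mu\in R$. Set $p_i^{k+1}=p_i$ and $v_i^{k+1}=U_i(p_i)$.

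**S3** (Tests) Require $\|v^{k+1}-v^k\|\le h_k$. If $k=\ell^3$ for an integer $\ell\ge1$, put $\mu_0=\lambda$, compute
$$
y_t=P_X\big(v^k-\nabla F(v^k)+A^\top\mu_t\big),\quad\mu_{t+1}=\mu_t-\|A\|^{-2}(Ay_t-b)\quad(0\le t<\ell), \tag{6}
$$
and also require $\min_t\|y_t-v^k\|\le\ell^{-1/2}$. Increase $k$ and go to S1.

**Algorithm B** is Algorithm A with one addition. Whenever Step 4 yields $\epsilon_j<1$, call S$(x^j,\lambda^j,\epsilon_j,\gamma)$ for $\gamma=1,\dots,n+1$ in turn. The work of a call that returns is discarded.

**Remark 1.** System (5) is linear, and it uses only the vectors $A_iu_i^l$ from the blocks. The projection in (6) splits into block QPs. The list of values of $\gamma$ serves only to avoid the finite exceptional set in Lemma 4.

A *round* is a parallel step in which each block solves at most $s$ subproblems or evaluates $f_i$ and $\nabla f_i$. Line searches and tests are counted. Let $\hat x^K$ be the current iterate after $K$ rounds. We say that it converges to $\bar x$ with *order* $\tau$ if
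$$
\|\hat x^K-\bar x\|\le\exp(-\tau^{K-o(K)}).
$$

## 3 Convergence analysis

We use the assumption of [1] on the matrices. It holds, for example, if $H_i=I$.

**Assumption 1.** For each fixed $j$, along every bounded subsequence of the points $x$ in Step 1, the matrices $B$ are bounded and uniformly positive definite.

**Lemma 1.** *Under Assumption 1, if Steps 1–3 repeat forever for some $j$, then $\|x\|\to\infty$.*

**Proof.** Otherwise take a convergent subsequence. Along it, $d$ is bounded by (2). The values of $\mathcal L$ decrease and have a convergent subsequence, so $t\|d\|^2\to0$ along it. If $\|d\|$ stayed away from zero on a further subsequence, then (2) and the uniform continuity of $\nabla\mathcal L$ on bounded sets would keep $t$ away from zero. Hence $d\to0$ and $e\to0$, and the test of Step 2 is eventually met. □

**Theorem 1.** *Let Assumption 1 hold in Algorithm A.*

(i) *Every accumulation point of $\{x^j\}$ is feasible and stationary. Every accumulation point of $\{(x^j,\lambda^j)\}$ is a primal-dual solution.*

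(ii) *If $X$ is polyhedral, then $\lambda^j$ is bounded along every subsequence on which $x^j$ is bounded.*

(iii) *If $X$ is bounded, then $\{x^j\}$ is infinite and has an accumulation point.*

**Proof.** Put $c^j=Ax^j-b$. Testing (3) with $y\in\Omega$ gives
$$
(\nabla F(x^j)-e^j)^\top(y-x^j)\ \ge\ -(\lambda^j)^\top c^j\ \ge\ \beta_j\|c^j\|^2-\Lambda\|c^j\|. \tag{7}
$$
Let $x^j\to x^*$ along a subsequence. If $\beta_j$ is bounded, then $c^j\to0$ by Step 4. Otherwise (7) bounds $\beta_j\|c^j\|^2$, and again $c^j\to0$ along the subsequence. Passing to the limit in (7) and in (3) proves (i).

For polyhedral $X$, Hoffman's bound [15] provides $\kappa$ with $\operatorname{dist}(x,\Omega)\le\kappa\|Ax-b\|$ on $X$. Taking $y=P_\Omega x^j$ in (7) gives
$$
\beta_j\|c^j\|\le\Lambda+\kappa\|\nabla F(x^j)-e^j\|,
$$
which proves (ii). Part (iii) follows from Lemma 1. □

The rest of this section also uses the following assumption.

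**Assumption 2.** The sets $X_i$ are polyhedra, and the $f_i$ have locally Lipschitz Hessians.

Let $x^*$ be a KKT point with multiplier $\lambda^*$, and put $H^*=\nabla^2F(x^*)$. Let $T^*=\prod_iT_i^*$ be the null space of the inequalities active at $x^*$, and put $L=T^*\cap\ker A$. The critical cone $\mathcal C$ consists of the tangent directions $d$ of $\Omega$ at $x^*$ with $\nabla F(x^*)^\top d=0$. It contains $L$. We call $x^*$ *regular* if
$$
d\in\mathcal C,\quad d^\top H^*d=0,\quad H^*d\perp L\quad\Longrightarrow\quad d=0. \tag{8}
$$
The usual second-order sufficient condition, $d^\top H^*d>0$ on $\mathcal C\setminus\{0\}$, implies (8).

**Lemma 2.** *If a call of Procedure S never returns, its iterates converge to a KKT point with order $\tau$.*

**Proof.** We have $h_{k+1}/h_k\le\delta^{\tau-1}<1$. Thus the first test gives a limit $\bar x$ with $\|v^k-\bar x\|=O(h_k)$. Reaching $v^k$ takes $k+O(k^{2/3})$ rounds, which proves the order.

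By (5), $A\bar x=b$. The second test supplies points $y\in X$ with $y-v^k\to0$, so $\bar x\in X$. For these points and large $k$, (6) gives
$$
v^k-y-\nabla F(v^k)\in N_X(y)+\operatorname{range}A^\top\subseteq N_X(\bar x)+\operatorname{range}A^\top .
$$
The last cone is polyhedral, hence closed. It therefore contains $-\nabla F(\bar x)$. □

The next lemma follows the usual error bound argument for noncritical solutions; see [13].

**Lemma 3.** *Let $x^j\to x^*$ for $j\in\mathcal K$, with $x^*$ regular. For large $j\in\mathcal K$, step S0 gives $\mathcal M_i=x_i^*+T_i^*$, and*
$$
\|x^j-x^*\|+\sum_i\|P_i(\lambda^j-\lambda^*)\|=O(\epsilon_j).
$$

**Proof.** By Theorem 1, $\epsilon_j\to0$ on $\mathcal K$. Put $t_j=\|x^j-x^*\|$, and suppose that $\epsilon_j=o(t_j)$ on a subsequence. We may assume that $(x^j-x^*)/t_j\to d\ne0$, and that the active set at $x^j$ is constant and contained in that at $x^*$. Then $Ad=0$ and $d$ is tangent to $\Omega$.

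The inequalities active at $x^j$ annihilate $T^*$ and $d$, so $\nu^j$ is orthogonal to both. By (3),
$$
w^\top\nabla F(x^j)=w^\top e^j=o(t_j)\qquad(w\in L+\mathbb Rd).
$$
The limit gives $w^\top\nabla F(x^*)=0$. Division by $t_j$ then gives $w^\top H^*d=0$, contradicting (8).

Thus $t_j=O(\epsilon_j)$, and the threshold $\sqrt{\epsilon_j}$ eventually selects exactly the inequalities active at $x^*$. Finally, for $w\in T_i^*$,
$$
(A_iw)^\top(\lambda^j-\lambda^*)=w^\top\big(\nabla f_i(x_i^j)-\nabla f_i(x_i^*)-e_i^j\big)=O(\epsilon_j)\|w\|.\qquad\square
$$

Let the columns of $Z_i$ be an orthonormal basis of $T_i^*$, and put
$$
K_i(\gamma)=Z_i^\top\big(\nabla^2f_i(x_i^*)+\gamma A_i^\top A_i\big)Z_i .
$$

**Lemma 4.** *If $x^*$ is regular, all $K_i(\gamma)$ are nonsingular except for at most $n$ values of $\gamma$.*

**Proof.** The polynomial $\det K_i$ has degree at most $n_i$, so it suffices to show that it is not zero. Suppose that $K_i(\sqrt{-1})z=0$. The imaginary part of $\bar z^\top K_i(\sqrt{-1})z$ shows that $A_iZ_iz=0$. Hence $Z_i^\top\nabla^2f_i(x_i^*)Z_iz=0$. The real and imaginary parts of $Z_iz$, padded with zero blocks, are vectors $d\in L$ with $H^*d\perp T^*$. By (8), $z=0$. □

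**Lemma 5.** *In the setting of Lemma 3, fix $\gamma>0$ with all $K_i(\gamma)$ nonsingular. For large $j\in\mathcal K$, the call S$(x^j,\lambda^j,\epsilon_j,\gamma)$ never returns.*

**Proof.** All constants below are independent of $j$ and $k$. Note that $\delta\to0$ on $\mathcal K$, and that
$$
\epsilon_j=\delta h_q,\qquad h_kh_{k-q}=\delta h_{k+1}\quad(k\ge q). \tag{9}
$$
Define
$$
p_i^*=P_i(\lambda^*+\gamma A_ix_i^*),\quad D_i=Z_iK_i(\gamma)^{-1}Z_i^\top A_i^\top,\quad U_i^*(p)=x_i^*+D_i(p-p_i^*).
$$

*The limiting system.* With $U_i^*$ in place of $U_i$, (5) is a square linear system on $\prod_iR_i\times R$, solved by $(p^*,P_R\lambda^*)$. It is nonsingular. Indeed, let $(p,\mu)$ solve the homogeneous system, and put $d_i=D_ip_i$. Then $Ad=0$ and $p_i=P_i\mu+\gamma A_id_i$, whence $H^*d-A^\top\mu\perp T^*$. So $d\in L$ and $H^*d\perp L$, and (8) gives $d=0$. It follows that $\mu\perp R$, so $\mu=0$ and $p=0$.

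*The block responses.* The vector $\nabla f_i(x_i^*)+\gamma A_i^\top A_ix_i^*-A_i^\top p_i^*$ is orthogonal to $T_i^*$. Subtracting it from the stationarity condition of (4) gives
$$
Z_i^\top\big(\nabla^2f_i(v_i^k)+\gamma A_i^\top A_i\big)(u_i^l-x_i^*)=Z_i^\top A_i^\top(\pi_i^l-p_i^*)+O(\|v^k-x^*\|^2).
$$
For $v^k$ near $x^*$, the point $u_i^l$ is therefore uniquely defined, and
$$
\|u_i^l-U_i^*(\pi_i^l)\|=O\big(\|v^k-x^*\|^2+\|\pi_i^l-p_i^*\|^2\big). \tag{10}
$$

*The induction.* By continuity there is $\theta\in(0,\frac12]$, depending only on $r$, with the following property. Whenever $w^l\in R_i$ and $\|w^l-a_i^l\|\le\theta$ for $0\le l\le r_i$, the vectors $w^1,\dots,w^{r_i}$ form a basis whose inverse has norm at most $2$, and $\sum_l\alpha_lw^l=0$ for some $\alpha_l\in[\frac12,2]$. We claim that
$$
\|v^k-x^*\|+\|p^k-p^*\|\le\theta h_k\quad\text{for all }k. \tag{11}
$$
For $k\le q$, this follows from Lemma 3 and (9). Assume it up to some $k\ge q$.

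Since $(q+1)s\ge r+1$, the last $r_i+1$ nodes come from steps $k-q,\dots,k$. Indexed modulo $r_i+1$, they have the form $p_i^*+t_lw^l$. Here the $w^l$ are as above, $h_k\le t_l\le h_{k-q}$, and at least one $t_l$ equals $h_k$. The only linear relation among the $w^l$, up to scale, has positive coefficients. So the nodes are affinely independent, and $U_i$ exists.

Write $U_i(p)-U_i^*(p)=E_0+E_1(p-p_i^*)$. By (10),
$$
E_0+t_lE_1w^l=O(t_l^2). \tag{12}
$$
Multiplying by $\alpha_l/t_l$ and summing eliminates $E_1$, and gives
$$
\|E_0\|=O\Big(\frac{\sum_l\alpha_lt_l}{\sum_l\alpha_l/t_l}\Big)=O(h_kh_{k-q}).
$$
Then (12) gives $\|E_1\|=O(h_{k-q})$.

Consequently the matrix of (5) differs from the limiting one by $O(h_{k-q})$, and its residual at $(p^*,P_R\lambda^*)$ is $O(h_kh_{k-q})$. For small $\delta$, (5) is uniquely solvable and
$$
\|v^{k+1}-x^*\|+\|p^{k+1}-p^*\|=O(h_kh_{k-q})=O(\delta)h_{k+1}\le\theta h_{k+1}.
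$$
This proves (11). Since $\theta\le\frac12$, the first test always holds.

*The second test.* Let $\lambda^\circ$ be the multiplier of $x^*$ nearest to $\lambda^j$. By Theorem 1(i) and (ii), $\|\lambda^j-\lambda^\circ\|\to0$ on $\mathcal K$. Put $\xi=\|A\|^{-2}$ and
$$
\zeta=v^k-\nabla F(v^k)-x^*+\nabla F(x^*)=O(h_k).
$$
Since $x^*=P_X(x^*-\nabla F(x^*)+A^\top\lambda^\circ)$, firm nonexpansiveness gives
$$
\|y_t-x^*\|^2\le\big(\zeta+A^\top(\mu_t-\lambda^\circ)\big)^\top(y_t-x^*).
$$
Expanding the update in (6), we obtain
$$
\|\mu_{t+1}-\lambda^\circ\|^2\le\|\mu_t-\lambda^\circ\|^2-\tfrac\xi2\|y_t-x^*\|^2+2\xi\|\zeta\|^2 .
$$
Summation over $t<\ell$ yields
$$
\sqrt\ell\,\min_t\|y_t-v^k\|\le\sqrt2\,\|A\|\,\|\lambda^j-\lambda^\circ\|+O(\sqrt\ell\,h_{\ell^3}).
$$
The right side tends to zero on $\mathcal K$, uniformly in $\ell$. So this test always holds for large $j$. □

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

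(i) *If the sequence $\{x^j\}$ of Algorithm A has a regular accumulation point, then Algorithm B converges to a KKT point of (1) with order $\tau_{\lfloor r/s\rfloor}$.*

(ii) *Let $X$ be bounded. For almost every $c\in\mathbb R^n$, the same conclusion holds for the objective $F(x)+c^\top x$, from every starting point.*

*In every case, Algorithm B either converges in this way or generates the sequence of Algorithm A, to which Theorem 1 applies.*

**Proof.** Calls that return do not affect Algorithm A, so the last statement follows from Lemma 2. Under the hypothesis of (i), Lemmas 4 and 5 show that some call never returns. This proves (i).

For (ii), by Theorem 1 it suffices to show that all KKT points are regular for almost every $c$. We argue as in [16]. Let $\Phi$ be a face of $\Omega$, with direction space $L_\Phi$. On its relative interior, $L=L_\Phi$, and the normal cone of $\Omega$ is a fixed cone $N_\Phi$ spanning $L_\Phi^\perp$.

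The map $(x,\nu)\mapsto-\nabla F(x)-\nu$ on $\operatorname{aff}\Phi\times L_\Phi^\perp$ is a $C^1$ map between spaces of dimension $n$. Its critical values form a null set by Sard's theorem. The image of the pairs with $\nu$ in the relative boundary of $N_\Phi$ is also null.

Take $c$ outside these sets, for all faces. At a KKT point in the relative interior of $\Phi$, the vector $-\nabla F-c$ lies in the relative interior of $N_\Phi$, so $\mathcal C=L$. Nonsingularity of the derivative says that no nonzero $d\in L$ has $H^*d\perp L$. Hence (8) holds. □

## 4 Optimality of the order

In this section the $f_i$ are strongly convex. A *splitting method of width $s$* is a deterministic rule that knows $A$, $b$ and $X$. In each round it sends $s$ requests to every block, chosen from the answers of earlier rounds. After round $k$ it outputs a point $\hat x^k$.

A request to block $i$ consists of a proper closed convex function $\chi$ and a model $\varphi$. The model is either $f_i$ itself (an *exact* request) or the second-order Taylor polynomial of $f_i$ at a chosen point $v$. The answer is $u=\arg\min(\varphi+\chi)$ together with $\nabla\varphi(u)$. An exact request also returns $f_i(u)$, and for it we put $v=u$. We call $v$ the *anchor* of the answer.

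Multipliers, penalties, proximal terms and constraint sets can all be placed in $\chi$. If $\chi$ is the indicator of a point, an exact request evaluates $f_i$ and $\nabla f_i$ there. Computation between rounds is free. The class thus contains parallel ADMM, its linearized and quasi-Newton variants, and Algorithm B when the $H_i$ are constant or built from gradients. It does not allow direct transmission of Hessians.

We treat two cases together:
$$
(N,r')=(12r,\ r)\qquad\text{or}\qquad(N,r')=(2,\ \lceil r/2\rceil). \tag{13}
$$
Because Hessians are symmetric, a change in one block that preserves its recent answers can move the solution only in certain directions. The first lemma lets the other blocks supply the missing ones.

**Lemma 6.** *There are a subspace $V\subset(\mathbb R^r)^N$ with orthogonal projector $G=(G_{ij})$, a set of blocks $\mathcal I$, an integer $2\le N_0\le|\mathcal I|$, and $\kappa>0$ with the following properties.*

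(a) *$\|G_{ij}w\|\ge\kappa\|w\|$ for all $w$ and all distinct $i,j\in\mathcal I$.*

(b) *Let $S\subseteq\mathcal I$ with $|S|\ge N_0$. Let $W_j$ $(j\in S)$ and $W_i'$ $(i\in\mathcal I)$ be subspaces of $\mathbb R^r$ of dimension $r-r'+1$. Call $i$ exposed if $|w'^\top G_{ij}w|\ge\kappa$ for some $j\in S\setminus\{i\}$ and unit vectors $w'\in W_i'$, $w\in W_j$. Then at least $N_0$ indices are exposed.*

**Proof.** For $N=2$, take $V=\{x_1=x_2\}$, $\mathcal I=\{1,2\}$, $N_0=2$ and $\kappa=\frac12$. Then $G_{12}=\frac12I$. Any two of the subspaces meet nontrivially, since $2(r-r'+1)>r$.

For $N=12r$, take $\mathcal I=\{1,\dots,6r\}$ and $N_0=4r$. Fix disjoint sets $I,J\subset\mathcal I$ of size $2r$. Consider symmetric matrices $Y=(Y_{ij})_{i,j\in\mathcal I}$ and unit vectors $w_i'$, $w_j$ satisfying
$$
w_i'^\top Y_{ij}w_j=0\qquad(i\in I,\ j\in J).
$$
These are $4r^2$ independent linear equations in $Y$, while the unit vectors have only $4r(r-1)$ degrees of freedom. The solutions form a manifold of smaller dimension than the space of matrices $Y$. Its projection to that space is therefore null.

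Choose $Y$ with eigenvalues in $(0,1)$ and nonsingular blocks, outside these finitely many null sets. By compactness, some $\kappa>0$ bounds from below both the singular values of the blocks and all the quantities $\max_{i\in I,j\in J}|w_i'^\top Y_{ij}w_j|$.

Let $V$ be the graph of $(Y^{-1}-\mathrm{Id})^{1/2}$. The part of its projector indexed by $\mathcal I$ is $Y$, which gives (a). If (b) failed, we could choose $2r$ unexposed indices as $I$ and then $J\subseteq S\setminus I$, a contradiction. □

**Lemma 7.** *Let $0<\eta\le\eta'\le1$ and $z\in\mathbb R^r$. Let $\Pi$ be an affine set with normal space $W$ and $\operatorname{dist}(z,\Pi)\ge\eta$, and let $\mathcal A$ be a set of at most $r$ points. There are $\varrho\in[2^{-r-2}\eta',\eta'/4]$ and smooth functions $\phi_w$, linear in $w\in W$, such that:*

(a) *$\phi_w$ and its derivatives up to order three are bounded by $C\|w\|$, where $C$ depends only on $r$;*

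(b) *$\|\nabla\phi_w(x)-\eta\eta'w\|\le3\eta'\|w\|\,\|x-z\|$ whenever $\|x-z\|\le\varrho$;*

(c) *if adding $\phi_w$ to $f_i$ preserves strong convexity, it preserves every answer with $\|v-z\|\ge\eta'/2$, and every answer with $v\in\mathcal A$ and $u\in\Pi$.*

**Proof.** Among the $r+1$ numbers $2^{-2}\eta',\dots,2^{-r-2}\eta'$, choose $\varrho$ so that the annulus $\varrho<\|x-z\|<2\varrho$ misses $\mathcal A$. Write $z-P_\Pi z=\Delta a$ with $\|a\|=1$ and $\Delta\ge\eta$. With $y=x-P_\Pi z$, define
$$
Q_w(x)=\frac1\Delta\Big[(w^\top y)(a^\top y)-\tfrac12(w^\top a)(a^\top y)^2\Big].
$$
Then $Q_w$ and $\nabla Q_w$ vanish on $\Pi$. Also $\nabla Q_w(z)=w$, $\|\nabla^2Q_w\|\le3\|w\|/\eta$ and $|Q_w(z)|\le\Delta\|w\|$. If $\Delta>\varrho$, subtract the constant $Q_w(z)$ from $Q_w$. In either case,
$$
\|D^lQ_w(x)\|\le C\|w\|(\eta')^{2-l}/\eta\qquad(\|x-z\|\le2\varrho,\ \ l=0,1,2).
$$
Fix a smooth $\psi$ equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Put
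$$
\phi_w(x)=\eta\eta'\,\psi\big((x-z)/\varrho\big)\,Q_w(x).
$$
The Leibniz rule gives (a), and (b) follows from the Hessian bound.

For (c), if $\|v-z\|\ge2\varrho$, then $\phi_w$ vanishes at $v$ with all its derivatives. Otherwise $\|v-z\|\le\varrho$ and $u\in\Pi$. The Taylor polynomial of $\phi_w$ at $v$ is then $\eta\eta'Q_w$, whose gradient vanishes at $u$. For an exact request we also have $\Delta\le\varrho$, so $\phi_w(u)=0$.

In all cases $\nabla\varphi(u)$ and any reported value are unchanged. The condition $-\nabla\varphi(u)\in\partial\chi(u)$ shows that $u$ is still the unique minimizer. □

**Theorem 3.** *Let $r,s\ge1$, take $(N,r')$ from (13), and put $q=\lfloor r'/s\rfloor$. There are constraints $Ax=0$, $x_i\in[-1,1]^r$, and a constant $C$ with the following property. For every splitting method of width $s$, there are functions $f_i\in C^3(\mathbb R^r)$ with $\frac12I\preceq\nabla^2f_i\preceq\frac32I$ and $1$-Lipschitz Hessians such that the solution $x^*$ of (1) satisfies*
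$$
\|\hat x^k-x^*\|\ge\exp(-C\tau_q^k)\qquad\text{for all }k\ge0.
$$

**Proof.** Take $A$ with $\ker A=V$ from Lemma 6. Let $M=N(s+2)+1$, and let $\vartheta>0$ be small. Implied constants depend only on $r$ and $s$. Put $\eta_k=1$ for $k\le0$, and
$$
g_k=\vartheta2^{-k}\eta_k\eta_{k-q},\qquad\eta_{k+1}=\frac{\kappa g_k}{4M\sqrt r}\le\frac{\eta_k}2\qquad(k\ge0). \tag{14}
$$
We construct functions $f_i^k$, and write $z^k$ for the minimizer of their sum on $V$. They will have four properties.

1. The functions $f_i^k$ produce the answers recorded in rounds $1,\dots,k$.
2. For $k\ge1$ and $i\in\mathcal I$, the point $z_i^k$ is at distance at least $\eta_k$ from $\hat x_i^{k-1}$ and from the anchors of block $i$ in round $k$.
3. There is $S_k\subseteq\mathcal I$ with $|S_k|\ge N_0$ such that, for $i\in S_k$, the minimizers returned by block $i$ in the last $q$ rounds lie in an affine set $\Pi_i$ of dimension $r'-1$ with $\operatorname{dist}(z_i^k,\Pi_i)\ge\eta_k$.
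4. For $k\ge1$, $\|z^k-z^{k-1}\|\le\eta_{k-1}/4$.

Property 4 implies
$$
\|z^k-z^l\|\le\eta_l/2\qquad(0\le l\le k). \tag{15}
$$
Start with $f_i^0=\frac12\|\cdot\|^2$, $S_0=\mathcal I$, and any $\Pi_i$ at distance one from $z_i^0=0$.

*The perturbation.* Suppose that stage $k$ is complete. Then $\hat x^k$ and the requests of round $k+1$ are determined. For $j\in S_k$, apply Lemma 7 with $z=z_j^k$, $\Pi=\Pi_j$, $\eta=\eta_k$ and $\eta'=\eta_{k-q}$. Take for $\mathcal A$ the at most $qs\le r$ anchors of block $j$ in the last $q$ rounds.

Let $\{w_{j\alpha}\}$ be an orthonormal basis of the normal space $W_j$ of $\Pi_j$. For parameters $t_{j\alpha}\in[0,1]$, put
$$
f_j^{k+1}=f_j^k+\vartheta2^{-k}\sum_\alpha t_{j\alpha}\phi_{w_{j\alpha}},
$$
and leave the other blocks unchanged.

By Lemma 7(a), the total change of each function over all stages is $O(\vartheta)$ in the $C^3$ norm. This gives the stated Hessian bounds. By property 2 and (15), the anchors of rounds $l\le k-q$ are at distance at least $\eta_{k-q}/2$ from $z_j^k$. Lemma 7(c) therefore preserves all earlier answers.

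*The motion of the minimizer.* Let $z(t)$ be the new minimizer on $V$. The perturbation has gradient $O(g_k)$ at $z^k$, so strong convexity gives $\|z(t)-z^k\|=O(g_k)$. For small $\vartheta$, this is less than $\eta_k/4$ and less than every radius $\varrho$. In particular, property 4 holds.

Differentiate the optimality condition on $V$. The Hessian is $I+O(\vartheta)$, so Lemma 7(b) gives
$$
\frac{\partial z_i(t)}{\partial t_{j\alpha}}=-g_k\big(G_{ij}w_{j\alpha}+O(\vartheta)\big). \tag{16}
$$

*The choice of $t$.* Draw the $t_{j\alpha}$ independently and uniformly from $\{1/M,2/M,\dots,1\}$. The new answers of block $i$ depend only on its own parameters $t_i$, and are fixed if $i\notin S_k$. Condition on $t_i$.

Let a unit vector $w'$ and a point $y$ be determined by $t_i$. Suppose that $|w'^\top G_{ij}w_{j\alpha}|\ge\kappa/\sqrt r$ for some $j\in S_k\setminus\{i\}$ and some $\alpha$. By (16), the number $w'^\top(z_i(t)-y)$ is monotone in $t_{j\alpha}$, with slope at least $\kappa g_k/(2\sqrt r)$ in absolute value. By (14), at most one grid value makes it smaller than $\eta_{k+1}$ in absolute value. Thus
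$$
\Pr\big(|w'^\top(z_i(t)-y)|<\eta_{k+1}\ \big|\ t_i\big)\le1/M. \tag{17}
$$

We use (17) in two ways. First, let $y$ be $\hat x_i^k$ or one of the $s$ new anchors. Lemma 6(a) supplies a suitable $w'$. So $\|z_i(t)-y\|<\eta_{k+1}$ has probability at most $1/M$.

Second, block $i$ returns at most $qs\le r'$ minimizers in the $q$ rounds ending with round $k+1$. Choose, as a function of $t_i$, an affine set $\Pi_i'$ of dimension $r'-1$ containing them. Let $W_i'$ be its normal space. If $i$ is exposed, (17) applies with some $w'\in W_i'$ and any $y\in\Pi_i'$. So the event that $i$ is exposed and $\operatorname{dist}(z_i(t),\Pi_i')<\eta_{k+1}$ has probability at most $1/M$.

There are at most $N(s+2)<M$ events in all, so some $t$ avoids them. Fix it, record the answers, and let $S_{k+1}$ be the set of exposed indices. Lemma 6(b) completes the induction.

*The limit.* The $f_i^k$ converge with three derivatives to functions $f_i$, which reproduce all the answers. The points $z^k$ converge to the minimizer $x^*$ of $F$ on $V$. By (15), $\|x^*\|\le\frac12$, so $x^*$ solves (1). Property 2 and (15) give $\|\hat x^k-x^*\|\ge\eta_{k+1}/2$.

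Finally, put $b_k=-\ln\eta_k$. By (14), $b_{k+1}\le b_k+b_{k-q}+C_1(k+1)$ for some constant $C_1>0$. The numbers $b_k'=b_k+C_1(k+q+2)$ then satisfy $b_{k+1}'\le b_k'+b_{k-q}'$. Hence $b_k=O(\tau_q^k)$. □

**Remark 2.** These instances have $\operatorname{rank}A_i\le r$ and satisfy the hypotheses of Theorem 2(i). With $N=12r$, the two theorems show that the optimal worst-case order is exactly $\tau_{\lfloor r/s\rfloor}$. For two blocks and $s=1$, it lies between $\tau_r$ and $\tau_{\lceil r/2\rceil}$. For a single coupling constraint and $s=1$, it is the golden ratio.

## 5 An extension of Algorithm B

As in [1], we now allow general convex sets. Let the $X_i$ be compact and convex, and let the $\nabla f_i$ be locally Lipschitz. We use Robinson's normal map [17],
$$
\Psi(w,\lambda)=\big(\nabla F(P_Xw)-A^\top\lambda+w-P_Xw,\ \ AP_Xw-b\big).
$$
Each zero of $\Psi$ gives a primal-dual solution $(P_Xw,\lambda)$.

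**Algorithm C** is Algorithm A with the following Steffensen iteration [7] called at each Step 4.

1. Start from $z=(x^j+\nu^j,\lambda^j)$.
2. Put $h=\|\Psi(z)\|$, and stop if $h=0$. Form the forward-difference Jacobian $J$ of $\Psi$ with increment $h$. Return to Algorithm A if $J$ is singular.
3. Put $z^+=z-J^{-1}\Psi(z)$. If $\|\Psi(z^+)\|\le h/2$ and $\|z^+-z\|\le\sqrt h$, repeat step 2 from $z^+$. Otherwise return to Algorithm A.

By separability, forming $J$ takes $\max_in_i$ parallel evaluations of the block projections and gradients.

**Theorem 4.** *In this setting, let $AX$ have interior points and let Assumption 1 hold. For almost every $(c,b)\in\mathbb R^n\times AX$ and every starting point, Algorithm C for the objective $F(x)+c^\top x$ either stops at a zero of $\Psi$ or converges to one Q-superlinearly.*

**Proof.** We have $\Psi=\Psi_0+(c,-b)$ for a fixed locally Lipschitz map $\Psi_0$ of $\mathbb R^{n+m}$ into itself. Such a map is differentiable almost everywhere and sends null sets to null sets. By the area formula, it also sends the set where its derivative is singular to a null set; see [18]. So for almost every $(c,b)$, the map $\Psi$ has a nonsingular derivative at each of its zeros. We may also assume that $b$ is interior to $AX$.

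Near such a zero $z^*$, the numbers $h$ and $\|z-z^*\|$ are comparable. Differentiability at $z^*$ alone then gives $J=\Psi'(z^*)+o(1)$. Hence
$$
z^+-z^*=o(\|z-z^*\|),\qquad\Psi(z^+)=o(h),\qquad z^+-z=O(h).
$$
A call started near $z^*$ therefore never returns. Conversely, by the two tests, every infinite call converges to a zero, and thus does so Q-superlinearly.

It remains to find a call that starts near a zero. By Theorem 1 and compactness, $Ax^j\to b$. By (3), $(\lambda^j)^\top(Ay-Ax^j)$ is bounded above uniformly in $j$ and $y\in X$. Since $b$ is interior to $AX$, the sequence $\lambda^j$ is bounded, and so is $\nu^j$. The starting points are thus bounded, and their residuals $(e^j,Ax^j-b)$ tend to zero. A subsequence of them converges to a zero of $\Psi$. □

## 6 Applications

Consider a feasible instance of the economic dispatch model in [1, Section 5], with cubic costs and $T$ periods. Take each generating unit as a block, and place its output and ramp limits in $X_i$. Only the power balance couples the blocks, so $A_i=I_T$ and $r=T$.

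If the costs have positive second derivatives on the output ranges, the solution is unique and regular. By Theorem 2, Algorithm B converges to it from every starting point, even if the active limits are linearly dependent. For $T=24$, the order is $\tau_{24}\approx1.10$ with one QP per unit and round, $\tau_1\approx1.62$ with 13, and $2$ with 25. These values do not depend on the number of units. For nonconvex costs, Theorem 2(ii) gives convergence to a KKT point with the same orders after almost every linear perturbation. These are asymptotic statements in exact arithmetic, and no numerical experiments are reported here.

## 7 Conclusions

The conditional convergence theorem of [1] has been replaced, for a modified algorithm and any number of blocks, by a theorem on all primal accumulation points and by superlinear convergence of order $\tau_{\lfloor r/s\rfloor}$. Proposition 1 shows that a modification is necessary, and Theorem 3 shows that the order cannot be improved. Three questions remain:

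(i) Find the exact optimal order for two blocks when $r\ge2$.

(ii) Decide whether randomization or smoother objectives allow a larger order.

(iii) Combine the optimal order with a global complexity bound in one algorithm.
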